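\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{hypA}{Hypotheses (A)}
\newtheorem*{hypS}{Hypotheses (S)}

\title{On the Sharp Modulus of Continuity of Optimal Feedbacks\\ for Control-Affine Mean-Field Problems of Bolza Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

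\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the continuity of the mean-field optimal feedback of Bonnet and Frankowska can be improved, for control-affine dynamics, Lipschitz data and a strongly convex control cost. At interior times of optimal trajectories, this feedback is $1/3$-H\"older in the measure variable. Our main result is a matching example. For $d\ge3$ and any modulus $\omega(\delta)=o(\delta^{1/3})$, we build a problem in $\R^d$ whose value function is semiconcave and continuously differentiable in the measure, and whose single-valued feedback violates $\omega$ at every interior time of a Baire-generic optimal trajectory. For unconstrained controls with quadratic cost, and under differentiability and semiconcavity assumptions on the data, we then show that such examples require both infinitely many agents and $d\ge 3$. For the same controls and cost, a single-valued feedback evaluated with an observation error $\delta$ loses $O(\delta^{2/3})$, and this rate is sharp when $d\ge3$.
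\end{abstract}

\section{Introduction}

Mean-field optimal control describes a planner who steers a large population of agents by a common signal. The state is a probability measure, and one of the purposes of the value function is to express the optimal signal as a function of this measure. In \cite{BF21,BF22}, Bonnet and Frankowska transposed to this setting the optimal synthesis of \cite{CF91}. They obtained a set-valued feedback which is upper-semicontinuous under semiconcavity assumptions, hence continuous when it is single-valued. As observed at the end of \cite{BF21}, this is less than the Lipschitz regularity required by the theory of continuity inclusions \cite{ContInc}.

One may hope that a differentiable value function and a strongly convex cost close this gap. For Tonelli Hamiltonians in finite dimension, $C^1$ solutions of the Hamilton--Jacobi equation are locally $C^{1,1}$ \cite{Fathi}, in keeping with Mather's Lipschitz graph theorem \cite{Mather}. Lipschitz feedbacks also exist under coercivity of the second variation \cite{DKV}, an idea used in \cite{BR} to study the dependence of mean-field controls on the position of an agent. However, the Hamiltonian is degenerate when finitely many controls act on a whole population. For degenerate systems in finite dimension, horizontal differentiability along calibrated curves is proved in \cite{CM}. Moreover, normal sub-Riemannian geodesics can branch, but only at the finitely many times at which the rank of the end-point map jumps \cite{MR}. In the space of measures, the control may reach new directions at every instant. We show that this changes the regularity of the feedback.

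\medskip

We consider control-affine problems with Lipschitz data, whose running cost is the sum of a state cost and a strongly convex control cost. A corner-cutting argument in the spirit of \cite{Mather} shows that the feedback is $1/3$-H\"older at interior times of optimal trajectories (Theorem \ref{thm:Holder}). Our main result (Theorem \ref{thm:Main}) states that when $d\ge3$, this bound can be optimal on a dense set of measures at all interior times at once. The example has a scalar control and a quadratic running cost, it satisfies the hypotheses (OCP) and (R) of \cite{BF21}, and its feedback is single-valued. Yet this feedback has no H\"older exponent larger than $1/3$ on any open set of measures. Its final cost is semiconcave and continuously differentiable, and we claim no more smoothness for it.

We next identify what the example depends on, for unconstrained controls with quadratic cost and data satisfying the regularity assumptions of \cite{BF21} (Theorem \ref{thm:Better}). For finitely many agents, the pointwise exponent is at least $1/2$ at every interior time. When $d\le2$, it exceeds $1/3$ at almost every time, so that three is the threshold dimension. When the dynamics and running cost are $C^{k-1,1}$, it is at least $k/(2k+1)$. The exponents $1/2$ and $k/(2k+1)$ are sharp, but we do not find the best one for $d\le 2$. Finally, for the same controls and cost, we obtain the sharp loss $\delta^{2/3}$ caused by observation errors in a single-valued feedback (Theorem \ref{thm:Obs}).

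The article is organised as follows. Section \ref{sec:Prelim} fixes notation, and Section \ref{sec:OCP} presents the control problem and the general upper bound. We construct the example in Section \ref{sec:Example}, study the cases with better exponents in Section \ref{sec:Better}, and treat observation errors in Section \ref{sec:Obs}.

\section{Preliminaries}\label{sec:Prelim}

We refer to \cite{AGS} for optimal transport. Let $B_r\subset\R^d$ be the closed centred ball of radius $r$, let $\Pc(B_r)$ be the set of probability measures on it, and put $\Pc_c(\R^d):=\bigcup_r\Pc(B_r)$. The Wasserstein distances $W_p$, $1\le p<\infty$, are nondecreasing in $p$ and induce the same compact topology on $\Pc(B_r)$. Unless stated otherwise we use $W_1$. For a transport plan $\gamma$ between $\mu_0$ and $\mu_1$ and $\lambda\in[0,1]$, we write
\[
x_\lambda:=(1-\lambda)x_0+\lambda x_1,\qquad \mu_\lambda:=(x_\lambda)_\#\gamma,\qquad W_{2,\gamma}^2:=\int|x_1-x_0|^2\dd\gamma(x_0,x_1).
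\]
A \emph{modulus} is a continuous increasing map $\omega:\R_+\to\R_+$ with $\omega(0)=0$.

\begin{Def}[Semiconcavity and differentiability]
A map $\phi:\Pc_c(\R^d)\to\R$ is locally semiconcave if for each $r$ there is $C$ such that
\[
(1-\lambda)\phi(\mu_0)+\lambda\phi(\mu_1)-\phi(\mu_\lambda)\le C\lambda(1-\lambda)W_{2,\gamma}^2
\]
for all $\mu_0,\mu_1\in\Pc(B_r)$ and all $\gamma,\lambda$. It is locally continuously differentiable if there is a continuous map $(\mu,x)\mapsto\nabla\phi(\mu)(x)$ such that, for fixed $\mu_0$ and $r$, all $\mu_1\in\Pc(B_r)$ and all $\gamma$,
\[
\phi(\mu_1)=\phi(\mu_0)+\int\langle\nabla\phi(\mu_0)(x_0),x_1-x_0\rangle\dd\gamma+o(W_{2,\gamma}).
\]
\end{Def}

For the equivalent formulation with optimal plans, see \cite[Proposition 2.9]{BF22}. We also use Lions' lifting \cite[Chapter 5]{CD}. Given a probability space $(\Omega,\mathbb P)$, the \emph{lifts} of a functional $\phi(\mu)$ and of a field $f(t,\mu,x)$ are the maps sending $X\in L^\infty(\Omega,\R^d)$ to $\phi(X_\#\mathbb P)$ and to $f(t,X_\#\mathbb P,X)$.

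\section{Mean-field optimal control and optimal feedbacks}\label{sec:OCP}

For $(t,\mu)\in[0,T]\times\Pc_c(\R^d)$ and $u\in L^2([t,T],U)$, let $\mu(\cdot)$ solve
\[
\partial_s\mu(s)+\mathrm{div}_x\big(v(s,\mu(s),u(s))\mu(s)\big)=0,\qquad\mu(t)=\mu.
\]
The cost and the value function are
\[
J(t,\mu;u):=\int_t^TL(\mu(s),u(s))\dd s+\varphi(\mu(T)),\qquad \V(t,\mu):=\inf_uJ(t,\mu;u).
\]
The following assumptions are in force throughout.

\begin{hypA}
The set $U\subset\R^m$ is nonempty, closed and convex, and
\[
v(t,\mu,u,x)=f_0(t,\mu,x)+\sum_{i=1}^mu_if_i(t,\mu,x),\qquad L(\mu,u)=L_0(\mu)+\psi(u).
\]
There are $M,c_0>0$ such that the following holds for every $r>0$.
\begin{enumerate}
\item[$(i)$] Each $f_i$ is Lipschitz on $[0,T]\times\Pc(B_r)\times B_r$, and $|f_i(t,\mu,x)|\le M(1+|x|+\int|x'|\dd\mu(x'))$.
\item[$(ii)$] The maps $L_0$ and $\varphi$ are bounded below on $\Pc_c(\R^d)$ and Lipschitz on $\Pc(B_r)$.
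\item[$(iii)$] The map $\psi:U\to\R$ is continuous, $\psi-c_0|\cdot|^2$ is convex, and $\psi(u)\le M(1+|u|^2)$.
\end{enumerate}
\end{hypA}

The state is then the pushforward of $\mu$ by a flow \cite{ContInc}. If $\mu\in\Pc(B_r)$ and $u$ is bounded in $L^2$, Gr\"onwall's lemma shows that the supports stay in a fixed ball, and that $J$ is Lipschitz in $\mu$. Below, $C$ denotes constants which depend on the data and on such bounds.

\begin{Def}[Optimal feedback]
For $t<T$, let $\K(t,\mu)$ be the set of all $u\in U$ such that
\[
\liminf_{\epsilon\to0^+}\frac{\V\big(t+\epsilon,(\Id+\epsilon v(t,\mu,u))_\#\mu\big)-\V(t,\mu)}{\epsilon}\le-L(\mu,u).
\]
When this set is a singleton, we denote its element by $\kappa(t,\mu)$.
\end{Def}

The feedback of \cite[Theorem 8]{BF21} is $\G(t,\mu)=\{v(t,\mu,u):u\in\K(t,\mu)\}$, so the H\"older estimates below for $\K$ pass to $\G$. We begin with the effect of averaging a control.

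\begin{lem}[Averaging]\label{lem:Av}
Let $u,\tilde u$ coincide outside an interval $I\subset[t,T]$ and have the same integral over $I$. Then
\begin{equation}\label{eq:SameMean}
\Big|J(t,\mu;\tilde u)-J(t,\mu;u)-\int_I(\psi(\tilde u)-\psi(u))\dd s\Big|\le C\|\tilde u-u\|_{L^1}\int_I(1+|u|+|\tilde u|)\dd s.
\end{equation}
If $J(t,\mu;u)\le\V(t,\mu)+\epsilon$ and $\bar u$ is the mean of $u$ over $I$, then
\begin{equation}\label{eq:Osc}
\|u-\bar u\|_{L^2(I)}\le C\Big(\sqrt\epsilon+|I|^{1/2}\int_I(1+|u|)\dd s\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $X,\tilde X$ be the two flows, viewed as curves in $L^\infty(\mu)$. Let $F_i$ and $F$ be the lifts of $f_i$ and $v$, and write $I=[s_0,s_1]$. Gr\"onwall's lemma gives $\|\tilde X-X\|_\infty\le C\|\tilde u-u\|_{L^1}$ on $I$. Since the integrals of the controls agree,
\[
(\tilde X-X)(s_1)=\int_I\big(F(s,\tilde X,\tilde u)-F(s,X,\tilde u)\big)\dd s+\sum_{i=1}^m\int_I(\tilde u_i-u_i)\big(F_i(s,X(s))-F_i(s_0,X(s_0))\big)\dd s.
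\]
Both terms are bounded by the right-hand side of \eqref{eq:SameMean}, and such a bound propagates to $[s_1,T]$. This proves \eqref{eq:SameMean}. To get \eqref{eq:Osc}, take $\tilde u=\bar u$ on $I$, and use $\int_I(\psi(u)-\psi(\bar u))\ge c_0\|u-\bar u\|^2_{L^2(I)}$ together with the Cauchy--Schwarz inequality.
\end{proof}

In particular, if an $\epsilon$-optimal control is bounded, and is Lipschitz on each of $[s-\tau,s)$ and $(s,s+\tau]$, then
\begin{equation}\label{eq:Jump}
|u(s^+)-u(s^-)|\le C\big(\sqrt{\epsilon/\tau}+\tau\big).
\end{equation}
Indeed, for $I=[s-\tau,s+\tau]$ the left-hand side of \eqref{eq:Osc} is at least $\sqrt{\tau/2}\,|u(s^+)-u(s^-)|-C\tau^{3/2}$.

\begin{prop}[Optimal controls]\label{prop:Basic}
For $(t,\mu)\in[0,T)\times\Pc(B_r)$, optimal controls exist, and they are uniformly bounded and uniformly Lipschitz. On this set, $\V$ is Lipschitz, $\K$ has closed graph, and
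\[
\K(t,\mu)=\{u(t):u(\cdot)\text{ is optimal from }(t,\mu)\}.
\]
\end{prop}

\begin{proof}
Minimising sequences are bounded in $L^2$. As the dynamics are affine, weak convergence of controls implies uniform convergence of flows, and the direct method yields an optimal control $u$. Comparison with a constant $u_0\in U$ gives $\int_t^T\psi(u)\le(T-t)\psi(u_0)+C\int_t^T|u-u_0|$, so the mean of $|u|^2$ over $[t,T]$ is bounded. By \eqref{eq:Osc},
\[
\frac1{|I|}\int_I|u-\bar u|\dd s\le C\int_I(1+|u|)\dd s\le C|I|^{1/2}
\]
for every interval $I$. By Campanato's criterion $u$ is $1/2$-H\"older, hence bounded. The middle term is therefore at most $C|I|$, and $u$ is Lipschitz. The Lipschitz continuity of $\V$ follows by dynamic programming, which also shows that $u(t)\in\K(t,\mu)$.

Conversely, let $u\in\K(t,\mu)$. Apply the constant $u$ on $[t,t+\epsilon]$, and continue with an optimal control $u_\epsilon$. Along a sequence $\epsilon\to0$, the resulting control is $o(\epsilon)$-optimal, so $u_\epsilon(t+\epsilon)\to u$ by \eqref{eq:Jump} with $\tau=\epsilon$. By the Ascoli--Arzel\`a theorem, a subsequence of $(u_\epsilon)$ converges to an optimal control with initial value $u$. The same compactness argument shows that the graph is closed.
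\end{proof}

\begin{thm}[H\"older regularity along optimal trajectories]\label{thm:Holder}
For every $r>0$ there is $C$ with the following property. Let $(\mu^*,u^*)$ be optimal from $(t_0,\mu^0)$ with $\mu^0\in\Pc(B_r)$. Let $t\in(t_0,T)$, $\nu\in\Pc(B_r)$ and $\delta:=W_1(\nu,\mu^*(t))$. Then every $u\in\K(t,\nu)$ satisfies
\[
|u-u^*(t)|\le C\Big(\delta^{1/3}+\sqrt{\delta/\min\{t-t_0,T-t\}}\Big).
\]
\end{thm}

\begin{proof}
Let $u'$ be optimal from $(t,\nu)$ with $u'(t)=u$. Then $J(t,\mu^*(t);u')\le\V(t,\mu^*(t))+C\delta$. Hence $u^*$ followed by $u'$ is $C\delta$-optimal from $(t_0,\mu^0)$. Apply \eqref{eq:Jump} with $\tau=\min\{\delta^{1/3},t-t_0,T-t\}$, or let $\tau\to0$ if $\delta=0$.
\end{proof}

\begin{cor}[Single-valued feedbacks]\label{cor:Single}
If $\K$ is single-valued on $[0,T)\times\Pc_c(\R^d)$, then for $t\in(0,T)$, $\mu,\nu\in\Pc(B_r)$ and $\delta:=W_1(\mu,\nu)$,
\[
|\kappa(t,\nu)-\kappa(t,\mu)|\le C\Big(\delta^{1/3}+\sqrt{\delta/\min\{t,T-t\}}\Big).
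\]
\end{cor}

\begin{proof}
By Proposition \ref{prop:Basic}, $\kappa$ is continuous on $[0,T)\times\Pc(B_{r+1})$ and bounded there by some $M'$. Choose $\tau_0>0$ such that controls bounded by $M'$ keep backward trajectories from $\Pc(B_r)$ in $\Pc(B_{r+1})$ during a time $\tau_0$. Set $t_0:=\max\{0,t-\tau_0\}$, and let $\mu^u$ be the trajectory with control $u$ such that $\mu^u(t)=\mu$. The map $u\mapsto\kappa(\cdot,\mu^u(\cdot))$ is a continuous and compact self-map of the set of continuous controls on $[t_0,t]$ bounded by $M'$. By Schauder's theorem it has a fixed point. For this control, $\frac{\mathrm d}{\mathrm ds}\V(s,\mu^u(s))\le-L(\mu^u(s),u(s))$ almost everywhere. Continuing optimally from $(t,\mu)$ therefore gives an optimal pair on $[t_0,T]$, to which Theorem \ref{thm:Holder} applies.
\end{proof}

\section{A feedback which is nowhere more regular}\label{sec:Example}

In this section we prove our main result. The case $k=1$ is the counterpart of Theorem \ref{thm:Holder}.

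\begin{thm}[Sharpness at all interior times]\label{thm:Main}
Let $d\ge3$, let $k\ge1$ be an integer, and let $\omega(\delta)=o(\delta^{k/(2k+1)})$ be a modulus. There is a problem with $T=1$, $L=u^2/2$ and $v=uf(t,x)$, where $f$ is $C^k$ with bounded derivatives, such that the following holds both for $U=[-1,1]$ and for $U=\R$.
\begin{enumerate}
\item[$(i)$] Hypotheses \textbf{(A)} hold and $D^2_xf$ is bounded. The maps $\V(t,\cdot)$, $t\in[0,1]$, are bounded, Lipschitz, locally semiconcave and locally continuously differentiable. Optimal controls are unique and $\K$ is single-valued.
\item[$(ii)$] For each $r\ge2$, there is a dense $G_\delta$ set of $\mu^0\in\Pc(B_r)$ such that the optimal trajectory from $(0,\mu^0)$ satisfies
\[
\limsup_{\nu\to\mu^*(t),\ \nu\in\Pc(B_{r+1})}\frac{|\kappa(t,\nu)-\kappa(t,\mu^*(t))|}{\omega(W_p(\nu,\mu^*(t)))}=+\infty\qquad\text{for all }t\in(0,1)\text{ and }p\in[1,\infty).
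\]
\item[$(iii)$] For every $t\in(0,1)$, no multiple of $\omega$ is a modulus of continuity of $\kappa(t,\cdot)$, or of $\G(t,\cdot)$ with values in $C^0(B_2,\R^d)$, on any nonempty open subset of $\Pc_c(\R^d)$.
\end{enumerate}
\end{thm}

Since $\varphi=\V(1,\cdot)$, item $(i)$ shows that the problem with $U=[-1,1]$ satisfies (OCP) and (R) of \cite{BF21}. Taking $k=1$ and $\omega(\delta)=\delta^{1/3}/\log(e+1/\delta)$ excludes all exponents larger than $1/3$ with one example.

\subsection{A class of explicitly solvable problems}

To obtain a differentiable value function, we define the final cost by solving a second control problem forward in time. The link between such reversibility and $C^1$ regularity goes back to \cite{BCJS}.

Write $x=(y,z)\in\R^{d_1}\times\R^{d_2}$. Let $a:[0,1]\times\R^{d_1}\to\R^{d_2}$ be $C^1$, with $|a|\le1/2$ and with $\partial_ta$, $D_ya$, $D_y^2a$ bounded. Let $\ell\in C^1(\R^{d_2})$ be bounded and $1$-Lipschitz, with $\ell+|\cdot|^2/2$ convex. For $w\in L^2(0,t)$ we set
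\[
A^t_w(y):=\int_0^tw(s)a(s,y)\dd s,\qquad\Theta_t(w,\mu):=-\int\ell\big(z-A_w^t(y)\big)\dd\mu-\frac12\|w\|_{L^2(0,t)}^2,
\]
and $\W(t,\mu):=\sup_w\Theta_t(w,\mu)$. We consider the problem
\begin{equation}\label{eq:Class}
T=1,\qquad v=(0,u\,a(t,y)),\qquad L=u^2/2,\qquad\varphi=\W(1,\cdot),
\end{equation}
with $U=[-1,1]$ or $U=\R$. Its flow is $\Phi^t_w(y,z):=(y,z+A_w^t(y))$. For $\zeta\in\Pc_c(\R^d)$, define
\begin{equation}\label{eq:uzeta}
u_\zeta(s):=\int\langle\nabla\ell(z),a(s,y)\rangle\dd\zeta(y,z),\qquad S_t\zeta:=(\Phi^t_{u_\zeta})_\#\zeta.
\end{equation}
Note that $|u_\zeta|\le1/2$, and that $u_\zeta(t)$ and $S_t\zeta$ are continuous in $(t,\zeta)$.

\begin{prop}[Explicit synthesis]\label{prop:Class}
Problem \eqref{eq:Class} satisfies item $(i)$ of Theorem \ref{thm:Main}, and $\V=\W$. Each $S_t$ is a bijection of $\Pc_c(\R^d)$, and the optimal control from $(t,S_t\zeta)$ is $u_\zeta$. In particular, $\kappa(t,S_t\zeta)=u_\zeta(t)$.
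\end{prop}

\begin{proof}
Since $|A_w^t|\le\|w\|/2$, the map $\Theta_t(\cdot,\mu)+\frac38\|\cdot\|^2$ is concave. So $\Theta_t(\cdot,\mu)$ has a unique maximiser $w_\mu$. It is characterised by the first-order condition
\begin{equation}\label{eq:FOC}
w=u_\zeta\ \text{ on }[0,t],\qquad\text{where }\zeta:=(\Phi^t_{-w})_\#\mu.
\end{equation}
Thus $\mu=S_t\zeta$ for exactly one $\zeta$, and $\W(t,\mu)=-\int\ell\dd\zeta-\frac12\int_0^tu_\zeta^2$. Given a control $u$ from $(t,\mu)$, let $w$ equal $u_\zeta$ before $t$ and $u$ afterwards. Then $\mu(1)=(\Phi_w^1)_\#\zeta$, whence
\[
J(t,\mu;u)\ge\frac12\int_t^1u^2\dd s+\Theta_1(w,\mu(1))=\W(t,\mu).
\]
By \eqref{eq:FOC} at time $1$, equality holds if and only if $u=u_\zeta$ on $[t,1]$.

It remains to study $\W(t,\cdot)$. It is bounded by $\sup|\ell|$. It is Lipschitz because the functions $h_w(x):=-\ell(z-A^t_w(y))$ with $|w|\le1/2$ are uniformly Lipschitz. Strong concavity also gives $\|w_{\mu_1}-w_{\mu_0}\|^2\le CW_1(\mu_0,\mu_1)$. Writing $w_i:=w_{\mu_i}$, we have
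\[
\int h_{w_0}\dd(\mu_1-\mu_0)\le\W(t,\mu_1)-\W(t,\mu_0)\le\int h_{w_1}\dd(\mu_1-\mu_0).
\]
As $\nabla h_w(x)$ is continuous in $(w,x)$, both bounds equal $\int\langle\nabla h_{w_0}(x_0),x_1-x_0\rangle\dd\gamma+o(W_{2,\gamma})$ for $\mu_1\in\Pc(B_r)$. This proves continuous differentiability.

For semiconcavity, put $w_\lambda:=(1-\lambda)w_0+\lambda w_1$ and $Z_\lambda:=z_\lambda-A^t_{w_\lambda}(y_\lambda)$. Let $\Delta x:=x_1-x_0$ and $\Delta w:=w_1-w_0$. Since $A^t_w$ is linear in $w$ and has two bounded derivatives in $y$,
\[
|Z_\lambda-(1-\lambda)Z_0-\lambda Z_1|\le C\lambda(1-\lambda)\big(|\Delta x|^2+|\Delta x|\|\Delta w\|\big),\qquad|Z_1-Z_0|\le C|\Delta x|+\tfrac12\|\Delta w\|.
\]
The assumptions on $\ell$ and Young's inequality yield
\[
\ell(Z_\lambda)\le(1-\lambda)\ell(Z_0)+\lambda\ell(Z_1)+\lambda(1-\lambda)\big(C|\Delta x|^2+\tfrac14\|\Delta w\|^2\big).
\]
We integrate against $\gamma$ and use $\W(t,\mu_\lambda)\ge\Theta_t(w_\lambda,\mu_\lambda)$. The term $-\frac12\|w_\lambda\|^2$ contributes a gain $\frac12\lambda(1-\lambda)\|\Delta w\|^2$, which absorbs the last term above.
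\end{proof}

\subsection{Construction of the example}

We take $d_1=d-1$, $d_2=1$ and $\alpha:=k/(2k+1)$. The field $a$ will excite a new spatial frequency on each short time interval, at infinitely many scales. Let $(N_j)_{j\ge1}$ be positive integers with $N_{j+1}\ge2N_j$, to be chosen below, and set
\[
n_j:=N_j^2,\qquad\delta_j:=n_j^{-(2k+1)},\qquad\text{so that }n_j^{-k}=\delta_j^\alpha.
\]
Let $\rho$ be the uniform probability measure on $[0,1]^2\times\{0\}^{d-2}$. For $l=l_1+N_jl_2$ with integers $0\le l_1,l_2<N_j$, let
\[
e_{j,l}(y):=\cos\big(2\pi((N_j+l_1)y_1+l_2y_2)\big).
\]
These functions are orthogonal in $L^2(\rho)$, with squared norm $1/2$. Fix $\theta\in C_c^\infty((-1,2))$ with $0\le\theta\le1$ and $\theta=1$ on $[0,1]$, and define
\[
a(t,y):=\frac16\sum_{j\ge1}2^{-j}n_j^{-k}\sum_{l=0}^{n_j-1}\theta(n_jt-l)\,e_{j,l}(y).
\]
At most three terms of each inner sum are nonzero, so $|a|\le1/2$. A time derivative costs a factor $Cn_j$ and a space derivative a factor $Cn_j^{1/2}$. Hence $\partial_t^pD_y^qa$ is continuous and bounded whenever $p+q/2\le k$, with bounds independent of $(N_j)$.

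Let $\ell(0)=0$ and let $\ell'$ be the following odd continuous function. It satisfies $\ell'(\delta_j)=2^{-j}$ and is affine on each $[\delta_{j+1},\delta_j]$. It has slope $-1$ on $[\delta_1,\delta_1+1/2]$ and vanishes afterwards. Proposition \ref{prop:Class} applies to $a$ and $\ell$.

\begin{lem}[Perturbation at a prescribed time]\label{lem:Pert}
There are $c_k,C_k>0$, independent of $(N_j)$, with the following property. Let $r\ge2$ and $\zeta=(1-\epsilon)\zeta'+\epsilon\rho$, where $\zeta'\in\Pc(B_r)$ and $0<\epsilon\le1$. If $t\in(0,1)$ and $n_jt\ge k+2$, there are $\nu^\pm\in\Pc(B_{r+1})$ such that
\[
W_p(\nu^\pm,S_t\zeta)\le C_k\delta_j\ \text{ for all }p,\qquad\kappa(t,\nu^\pm)-\kappa(t,S_t\zeta)=\pm\epsilon c_k4^{-j}\delta_j^\alpha.
\]
\end{lem}

\begin{proof}
Write $n:=n_j$ and $i:=\lfloor nt\rfloor$. We look for a profile
\[
\beta(s):=\theta(ns-i)+\sum_{l=2}^{k+1}b_l\,\theta(ns-i+l)
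\]
which is orthogonal on $[0,t]$ to all polynomials of degree less than $k$. The terms of the sum are supported in $(0,t)$, so $\beta(t)=1$. In the variable $s'=ns-i$, the conditions read
\[
\sum_{l=2}^{k+1}b_l\int_\R\theta(s')P(s'-l)\dd s'=-\int_{-1}^{nt-i}\theta(s')P(s')\dd s'\qquad(\deg P<k).
\]
The integral on the left is a polynomial in $l$ of the same degree as $P$. If it vanishes at $k$ points, then $P=0$. The system is therefore invertible, and its matrix depends only on $k$. Its solution satisfies $1+\sum|b_l|\le M_k$ for a constant $M_k$. Since $\beta$ is supported within distance $(k+3)/n$ of $t$, Taylor's formula for $a(\cdot,y)$ gives
\begin{equation}\label{eq:Moments}
\sup_y|A_\beta^t(y)|\le C'_kn^{-k-1}.
\end{equation}

Let $e:=M_k^{-1}(e_{j,i}+\sum_lb_le_{j,i-l})$, so that $|e|\le1$. Let $\bar z(y)\in[-\delta_j,\delta_j]$ be the solution of $\ell'(\bar z(y))=2^{-j}e(y)$, and put
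\[
\zeta^\pm:=(1-\epsilon)\zeta'+\epsilon\,(y,\pm\bar z(y))_\#\rho\in\Pc(B_r),\qquad\nu^\pm:=S_t\zeta^\pm\in\Pc(B_{r+1}).
\]
By \eqref{eq:uzeta} and orthogonality, we have on $[0,1]$ the identity
\[
u_{\zeta^\pm}-u_\zeta=\pm\epsilon\,2^{-j}\int e(y)a(\cdot,y)\dd\rho=\pm\frac{\epsilon\,4^{-j}n^{-k}}{12M_k}\,\beta.
\]
Evaluating at $t$ gives the second claim, with $c_k=1/(12M_k)$. For the first one, the natural coupling of $\zeta$ and $\zeta^\pm$ preserves $y$ and moves $z$ by at most $\delta_j$. By \eqref{eq:Moments}, the two flows add a relative displacement of at most $C_k'n^{-2k-1}=C'_k\delta_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Since $\omega(\delta)=o(\delta^\alpha)$, we can choose $(N_j)$ such that
\begin{equation}\label{eq:Choice}
\omega(2C_k\delta_j)\le8^{-j}\delta_j^\alpha\qquad\text{for all }j.
\end{equation}
Item $(i)$ follows from Proposition \ref{prop:Class}. For $n\ge2$, consider the pairs $(t,\zeta)\in(0,1)\times\Pc(B_r)$ for which some $\nu\in\Pc(B_{r+1})$ satisfies
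\[
W_n(\nu,S_t\zeta)<1/n,\qquad|\kappa(t,\nu)-u_\zeta(t)|>n\,\omega(W_n(\nu,S_t\zeta)).
\]
These pairs form an open set, because all the terms are continuous in $(t,\zeta)$ for fixed $\nu$. Let $O_n$ be the set of $\zeta$ such that $(t,\zeta)$ is such a pair for every $t\in[1/n,1-1/n]$. It is open by compactness of this interval.

If $\zeta=(1-\epsilon)\zeta'+\epsilon\rho$, then Lemma \ref{lem:Pert} and \eqref{eq:Choice} provide, for all large $j$, measures $\nu^+$ for which the quotient in $(ii)$ is at least $\epsilon c_k2^j$. Hence all these $\zeta$ lie in $\bigcap_nO_n$, which is thus a dense $G_\delta$ set. Every $\mu^0$ in this set satisfies $(ii)$, since $\mu^*(t)=S_t\mu^0$ and $W_p\le W_n$ for $n\ge p$.

Finally, $S_t$ is continuous and onto, so the measures $\mu^*(t)$ obtained as $r$ varies are dense in $\Pc_c(\R^d)$. This gives $(iii)$ for $\kappa$. It also holds for $\G$, because $a(t,\cdot)$ is nonzero in $L^2(\rho)$ for every $t$.
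\end{proof}

\section{The role of the number of agents, of the dimension and of smoothness}\label{sec:Better}

We now describe three situations in which the exponent improves. We add the following assumptions, which are the semiconcavity and differentiability conditions of \cite{BF21}, imposed on each $f_i$ and on the costs.

\begin{hypS}
One has $U=\R^m$ and $\psi(u)=|u|^2/2$. The maps $L_0$ and $\varphi$ are locally semiconcave and locally continuously differentiable. For every $r$ there is $C$ such that
\[
|(1-\lambda)f_i(t,\mu_0,x_0)+\lambda f_i(t,\mu_1,x_1)-f_i(t,\mu_\lambda,x_\lambda)|\le C\lambda(1-\lambda)\big(W_{2,\gamma}^2+|x_1-x_0|^2\big)
\]
for all $\mu_0,\mu_1\in\Pc(B_r)$, $x_0,x_1\in B_r$ and all $i,t,\gamma,\lambda$.
\end{hypS}

The problems \eqref{eq:Class} with $U=\R$ satisfy \textbf{(S)}. Fix an optimal pair $(\mu^*,u^*)$ from $(0,\mu^0)$. We say that $\K$ is \emph{$\alpha$-H\"older at time $t$} if for each $r$ there is $C$ such that $|u-u^*(t)|\le CW_1(\nu,\mu^*(t))^\alpha$ for all $\nu\in\Pc(B_r)$ and $u\in\K(t,\nu)$. The constant may depend on $t$ and on the pair.

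\begin{thm}[Improved exponents]\label{thm:Better}
Under \textbf{(A)} and \textbf{(S)}, the following holds.
\begin{enumerate}
\item[$(i)$] If $\mu^0$ has finite support, then $\K$ is $1/2$-H\"older at every $t\in(0,T)$.
\item[$(ii)$] Let $k\ge2$. If the lifts of the $f_i$ and of $L_0$ are $C^{k-1,1}$ on bounded subsets of $[0,T]\times L^\infty(\mu^0)$, then $\K$ is $k/(2k+1)$-H\"older at every $t\in(0,T)$.
\item[$(iii)$] If $d\le2$ and $0<\alpha<15/44$, then $\K$ is $\alpha$-H\"older at almost every $t\in(0,T)$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:Main} shows that $(ii)$ is sharp for $d\ge3$. Since $15/44>1/3$, item $(iii)$ shows that Theorem \ref{thm:Main} with $k=1$ fails for $d\le2$. The sharpness of $(i)$ is proved below.

\subsection{An estimate on the past of the trajectory}

We first record some consequences of our hypotheses on bounded subsets of $L^\infty(\Omega,\R^d)$. The constants do not depend on $\Omega$.

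The lifts $F_i(t,\cdot)$ are Lipschitz for the norms of $L^1$, $L^2$ and $L^\infty$. By \textbf{(S)}, their second differences along an increment $h$ are bounded by $C\|h\|^2_\infty$ in $L^\infty$, and by $C\|h\|_2^2$ in $L^1$. The first bound implies that $F_i(t,\cdot)$ is differentiable on $L^\infty$, with remainder $C\|h\|_\infty^2$. Comparing difference quotients of step $(|t-s|+\|X-Y\|_\infty)^{1/2}$ then gives
\begin{equation}\label{eq:Half}
\|DF_i(t,X)-DF_i(s,Y)\|\le C(|t-s|+\|X-Y\|_\infty)^{1/2}.
\end{equation}
By Gr\"onwall's lemma, the flow of a bounded control inherits both bounds on second differences. Hence the lift $\mathsf J$ of $J(t,\cdot\,;u)$ is differentiable on $L^\infty$, Lipschitz for the $L^1$ norm, and semiconcave for the $L^2$ norm. Its derivative at $X$ is thus represented by some $p$ such that
\begin{equation}\label{eq:Super}
\|p\|_\infty\le C,\qquad\mathsf J(X+h)\le\mathsf J(X)+\E\langle p,h\rangle+C\|h\|_2^2.
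\end{equation}
If $u$ is optimal from $(t,X_\#\mathbb P)$, the vanishing of the first variation and the continuity of the costate give the usual maximisation condition
\begin{equation}\label{eq:PMP}
u_i(t)=-\E\langle p,F_i(t,X)\rangle,\qquad1\le i\le m.
\end{equation}

Let $\Phi_s$ be the flow of $v(s,\mu^*(s),u^*(s),\cdot)$ from time $0$. It is bi-Lipschitz and $C^{1,1}$ on balls, uniformly in $s$. We view it as a curve $X(s)$ in $L^\infty(\mu^0)$, and abbreviate $F_i(s):=F_i(s,X(s))$. Let $R(t,s)$ be the resolvent of the equation linearised along this curve. Its generator is bounded on $L^1$ and on $L^\infty$, and by \eqref{eq:Half} it is $1/2$-H\"older in time as an operator on $L^\infty$.

\begin{lem}[Switching functions]\label{lem:Past}
Let $t\in(0,T)$, $\nu\in\Pc(B_r)$, $W_1(\nu,\mu^*(t))\le\delta$ and $u\in\K(t,\nu)$. There is $q\in L^\infty(\mu^0)$ with $\|q\|_\infty\le C$ such that the functions $\sigma_i(s):=\langle q,R(t,s)F_i(s)\rangle_{L^2(\mu^0)}$, $1\le i\le m$, satisfy
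\[
|u^*(t)-u-\sigma(t)|\le C\delta,\qquad\int_0^t|\sigma(s)|^2\dd s\le C\delta.
\]
\end{lem}

\begin{proof}
Take a standard atomless probability space carrying $x\sim\mu^0$ and $X'\sim\nu$ with $\E|X'-\Phi_t(x)|\le\delta$. Composition with $x$ embeds $L^\infty(\mu^0)$ in $L^\infty(\Omega)$ and commutes with the lifts, hence with $R$. Let $u'$ be optimal from $(t,\nu)$ with $u'(t)=u$. Let $\mathsf J,\mathsf J'$ be the lifted costs of $u^*,u'$ from time $t$, and let $p,p'$ be their derivatives at $X(t),X'$. Put $q:=\E[p'-p\mid x]$. The first estimate follows from \eqref{eq:PMP}.

For $w\in L^2((0,t),\R^m)$ with $\|w\|\le1$, let $X^w$ be the flow of $u^*+w$, and let $\mathsf C(w)$ be its running cost on $[0,t]$. Then
\[
X^w(s)-X(s)=\Xi_sw+O(\|w\|^2)\ \text{ in }L^\infty,\qquad\Xi_sw:=\sum_{i=1}^m\int_0^sw_i(s')R(s,s')F_i(s')\dd s'.
\]
By semiconcavity of $L_0$, there is a linear form $\Lambda$ with $\mathsf C(w)\le\mathsf C(0)+\Lambda w+C\|w\|^2$. Since $w=0$ minimises $\mathsf C(w)+\mathsf J(X^w(t))$, inequality \eqref{eq:Super} forces $\Lambda w=-\E\langle p,\Xi_tw\rangle$. Moreover,
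\[
\mathsf J'(X^w(t))\le\mathsf J'\big(X'+X^w(t)-X(t)\big)+C\delta\le\V(t,\mu^*(t))+\E\langle p',\Xi_tw\rangle+C\|w\|^2+C\delta.
\]
Adding the two estimates, we obtain
\[
0\le\mathsf C(w)+\mathsf J'(X^w(t))-\V(0,\mu^0)\le\int_0^t\langle\sigma,w\rangle\dd s+C\|w\|^2+C\delta.
\]
As $\sigma$ is bounded, we may take $w=-c\sigma$ for a small constant $c>0$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Better}, $(i)$ and $(ii)$]
In case $(i)$, for fixed $t$ the function $\sigma$ lies in a fixed finite-dimensional space of continuous functions on $[0,t]$. Hence $|\sigma(t)|\le C_t\|\sigma\|_{L^2(0,t)}\le C_t'\sqrt\delta$.

In case $(ii)$, substituting \eqref{eq:PMP} into the state and costate equations gives an ODE in $L^\infty(\mu^0)$ times its dual, with a $C^{k-2,1}$ right-hand side. So $X$, $u^*$ and $R(t,\cdot)$ are $C^{k-1,1}$, and $\sigma$ is bounded in $C^{k-1,1}$. Comparing $\sigma$ with its Taylor polynomial on $[t-\tau,t]$ yields $|\sigma(t)|\le C(\sqrt{\delta/\tau}+\tau^k)$. We take $\tau=\min\{t,\delta^{1/(2k+1)}\}$.
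\end{proof}

\begin{prop}[Sharpness for one agent]
For every modulus $\omega(\delta)=o(\sqrt\delta)$, there is a problem \eqref{eq:Class} in $\R^2$ for which the Dirac mass at the origin is a stationary optimal trajectory, and $\kappa(t,\cdot)$ admits no multiple of $\omega$ as a modulus at this measure for any $t\in(0,1)$.
\end{prop}

\begin{proof}
Take $d_1=0$, $d_2=2$ and $a=(1/2,0)$. Choose $\eta_j\in(0,2^{-j}]$ with $\omega(2\eta_j^2)\le4^{-j}\eta_j$, and let
\[
\ell(z):=\sum_{j\ge1}2^{-j-1}\chi_j(z_2+\eta_jz_1).
\]
Here $\chi_j(0)=0$, and $\chi_j'$ is continuous, vanishes outside $[0,2]$, equals $1$ on $[\eta_j^2,1]$, and is affine on the two remaining intervals. Proposition \ref{prop:Class} applies, and the feedback vanishes at the origin. Its value $u$ at the Dirac mass at $(0,2\eta_j^2)$ solves $u=\frac12\partial_1\ell(-tu/2,2\eta_j^2)\ge0$. If $u<2^{-j-2}\eta_j$, then the argument of $\chi_j'$ lies in $[\eta_j^2,1]$, and the equation gives the opposite inequality. Thus $u\ge2^{-j-2}\eta_j\ge2^{j-2}\omega(2\eta_j^2)$.
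\end{proof}

\subsection{Dimensions one and two}

In Section \ref{sec:Example}, the costate oscillates freely on a two-dimensional surface. In the plane, semiconcavity limits such oscillations, and this restricts the rate at which new directions can appear. We count these directions with a determinant argument which is classical in sequential regression \cite{LW}.

\begin{proof}[Proof of Theorem \ref{thm:Better}, $(iii)$]
Fix $r$, and let $H:=2^{-n}$ and $\delta:=H^{44}$. All constants below are independent of $n$.

\emph{Step 1: a partition of the agents.} Cover $\supp\mu^0$ by the cubes of a grid of side $H^6$. Call such a cube \emph{light} if its mass is at most $H^9$. There are at most $H^{-9}$ other cubes, and we subdivide them into \emph{small} cubes of side $H^8$. As $d\le2$, the resulting partition has at most $CH^{-13}$ elements. Let $P$ be the conditional expectation on this partition in $L^2(\mu^0)$. Let $\Pi$ be $\Id-P$ multiplied by the indicator function of the union of the light cubes. It is an orthogonal projection.

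\emph{Step 2: the vector $q$ constructed in Lemma \ref{lem:Past} satisfies $\|\Pi q\|_2\le CH$.} Let $(x_l,p_l)$ be a finite cyclic sequence in the support of the law of $(X',p')$. Choose disjoint events of equal positive probability on which $(X',p')$ is arbitrarily close to these points. Permuting them cyclically by a measure-preserving map does not change the law of $X'$. So \eqref{eq:Super} gives in the limit
\[
0\le\sum_l\big(\langle p_l,x_{l+1}-x_l\rangle+C|x_{l+1}-x_l|^2\big)=-\sum_l\langle2Cx_l-p_l,x_{l+1}-x_l\rangle.
\]
A cyclically monotone set lies in the subdifferential of a convex function, which is a supremum of affine functions with the given slopes \cite[Theorem 24.8]{Rock}. Hence $2CX'-p'\in\partial g(X')$ almost surely, for a convex $g$ on $\R^d$ with bounded Lipschitz constant. The same holds for $(X(t),p)$ with another such function.

Every convex $g$ satisfies
\begin{equation}\label{eq:Convex}
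\diam\partial g(B(x_0,s))\le Cs^{1-d}\,\Delta g(B(x_0,5s)).
\end{equation}
Indeed, we may assume $g\ge0=g(x_0)$. The spherical mean $\bar g$ about $x_0$ is convex in the radius, so $\bar g(4s)\le4s\,\bar g'_+(4s)\le Cs^{2-d}\Delta g(B(x_0,5s))$. Subharmonicity gives $g\le C\bar g(4s)$ on $B(x_0,2s)$, and convexity then bounds the slopes on $B(x_0,s)$.

For a light cube $Q$ with centre $x_Q$, let $B_Q:=B(\Phi_t(x_Q),CH^6)$. Outside an event of probability at most $\delta/H^6$, we have $|X'-X(t)|\le H^6$, and then $x\in Q$ implies $X(t),X'\in B_Q$. The fivefold enlargements of these balls have bounded overlap, since $\Phi_t$ is bi-Lipschitz. Also $\Delta g$ has bounded mass on a fixed ball. Thus \eqref{eq:Convex} gives $\sum_Q\diam\partial g(B_Q)\le CH^{-6(d-1)}\le CH^{-6}$ for both convex functions. Approximating $p'-p$ by a constant on each event $\{x\in Q\}$, and using that the diameters are bounded, we find
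\[
\|\Pi q\|_2^2\le C\big(H^9H^{-6}+H^{12}+\delta H^{-6}\big)\le CH^2.
\]

\emph{Step 3: approximation by a space of small dimension.} Divide $[0,T]$ into at most $C/H$ intervals of length at most $H$, and let $I=[t_0,t_1]$ be one of them. For $s,t\in I$, define
\[
\mathsf M:=\Id-(1-H)\Pi,\qquad\Psi_i(s):=\mathsf MR(t_0,s)F_i(s),\qquad\hat q:=\mathsf M^{-1}R(t,t_0)^*q.
\]
Then $\sigma_i(s)=\langle\hat q,\Psi_i(s)\rangle$, and $\Psi_i$ does not depend on $t$, $\nu$ or $u$. Since $\|R(t,t_0)^*q-q\|_\infty\le CH$, Step 2 gives $\|\hat q\|_2\le C$.

Subdivide $I$ into at most $H^{-13}$ intervals of length at most $H^{14}$. On one of them, with left end $s_0$, put $G(s):=F_i(s)-F_i(s_0)$. Then $\|G(s)\|_\infty\le CH^{14}$, and
\[
R(t_0,s)F_i(s)=R(t_0,s)F_i(s_0)+G(s)+O(H^{15}).
\]
The first term on the right is affine in $s$ up to $O(H^{21})$, because the generator of $R$ is $1/2$-H\"older. Next,
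\[
G(s)(x)=f_i(s,\mu^*(s),\Phi_s(x))-f_i(s_0,\mu^*(s_0),\Phi_{s_0}(x))
\]
is of size $CH^{14}$ and bounded in $C^{1,1}$ on any fixed ball. By interpolation, it is $CH^7$-Lipschitz, so it oscillates by at most $CH^{15}$ on each small cube. On the light cubes, $\mathsf M$ multiplies $(\Id-P)G(s)$ by $H$. Therefore $\mathsf MG(s)=PG(s)+O(H^{15})$ in $L^2$. It follows that all the vectors $\Psi_i(s)$, $s\in I$, lie within distance $CH^{15}$ of a single subspace of dimension $D\le CH^{-13}$.

\emph{Step 4: the determinant estimate.} Consider the trace-class operators $\Sigma_t:=\int_{t_0}^t\sum_i\Psi_i\otimes\Psi_i\dd s$. Lemma \ref{lem:Past} gives $\langle\hat q,(\delta\,\Id+\Sigma_t)\hat q\rangle\le C\delta$. By the Cauchy--Schwarz inequality,
\[
|\sigma(t)|^2\le C\delta\sum_i\big\langle\Psi_i(t),(\delta\,\Id+\Sigma_t)^{-1}\Psi_i(t)\big\rangle=C\delta\,\frac{\mathrm d}{\mathrm dt}\log\det\big(\Id+\Sigma_t/\delta\big).
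\]
By Step 3, the eigenvalues of $\Sigma_{t_1}$ beyond the $D$ largest have sum at most $CH^{31}$. Consequently
\[
\log\det(\Id+\Sigma_{t_1}/\delta)\le D\log(1+C/\delta)+CH^{31}/\delta\le CnH^{-13}.
\]
Summing over the intervals $I$, we obtain a function $\Gamma_n$ with $\int_0^T\Gamma_n\dd t\le Cn2^{-30n}$, such that $|u-u^*(t)|^2\le\Gamma_n(t)$ whenever $\nu\in\Pc(B_r)$, $W_1(\nu,\mu^*(t))\le2^{-44n}$ and $u\in\K(t,\nu)$. If $\alpha<15/44$, the series $\sum_n2^{88\alpha n}\Gamma_n(t)$ is integrable, hence finite for almost every $t$. At such times the H\"older estimate holds on $\Pc(B_r)$. We conclude by letting $r$ range over the integers.
\end{proof}

\section{Optimal feedbacks and observation errors}\label{sec:Obs}

In practice the state of a population is only known approximately. An optimal open-loop control computed from an initial measure with error $\delta$ loses $O(\delta)$, by Lipschitz continuity of the cost. The optimal feedback can lose more.

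\begin{thm}[Cost of observation errors]\label{thm:Obs}
Suppose that \textbf{(A)} holds with $U=\R^m$ and $\psi=|\cdot|^2/2$, and that $\K$ is single-valued. Let $(\mu(\cdot),u(\cdot))$ be a trajectory-control pair from $(0,\mu^0)$ with $\mu^0\in\Pc(B_r)$. Assume that for almost every $t$,
\[
u(t)=\kappa(t,\hat\mu(t))\quad\text{for some }\hat\mu(t)\in\Pc(B_r)\text{ with }W_1(\hat\mu(t),\mu(t))\le\delta.
\]
Then $J(0,\mu^0;u)-\V(0,\mu^0)\le C\delta^{2/3}$. Conversely, for $d\ge3$ and every modulus $\omega(\delta)=o(\delta^{1/3})$, there are such a problem, a fixed $\mu^0$, and such pairs with $r=3$ and $\delta\to0$, for which this loss divided by $\omega(\delta)^2$ tends to $+\infty$.
\end{thm}

\begin{proof}
The control $u$ is bounded by Proposition \ref{prop:Basic}. Let $u'$ be optimal from $(t,\mu(t))$. Replace it by $u$ on $[t,t+\epsilon]$, and by $u'(s)-(u-u')(s-\epsilon)$ on $[t+\epsilon,t+2\epsilon]$. This preserves its integral. Since $u'$ is Lipschitz, \eqref{eq:SameMean} gives
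\[
\int_t^{t+\epsilon}L(\mu(s),u(s))\dd s+\V(t+\epsilon,\mu(t+\epsilon))-\V(t,\mu(t))\le\int_t^{t+\epsilon}|u-u'|^2\dd s+C\epsilon^2.
\]
We divide by $\epsilon$, pass to the limit for almost every $t$, and integrate. By Corollary \ref{cor:Single} and the inequality $\min\{1,s\}\le s^{2/3}$, the loss is at most
\[
\int_0^T|\kappa(t,\hat\mu(t))-\kappa(t,\mu(t))|^2\dd t\le C\delta^{2/3}\int_0^T\big(1+\min\{t,T-t\}^{-2/3}\big)\dd t\le C\delta^{2/3}.
\]

For the converse, take the problem of Theorem \ref{thm:Main} with $k=1$ and $U=\R$, and let $\mu^0=\rho$. Since $u_\rho=0$, we have $S_t\rho=\rho$ and $\V(0,\rho)=\varphi(\rho)$. Fix a large $j$ and put $b:=c_14^{-j}\delta_j^{1/3}$. Let $u=0$ and $\hat\mu=\rho$ on $[0,1/2)$. On $[1/2,1]$, let $u$ alternate between $b$ and $-b$ on $N$ intervals of equal length. By Lemma \ref{lem:Pert} with $\epsilon=1$, there we can write $u(t)=\kappa(t,\hat\mu(t))$ with $\hat\mu(t)\in\Pc(B_3)$ and $W_1(\hat\mu(t),\rho)\le C_1\delta_j$.

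An integration by parts gives $\sup_{t,y}|A_u^t(y)|\le C/N$. For $N$ large, the observation error is thus at most $\delta:=2C_1\delta_j$, and the loss is
\[
b^2/4+\varphi(\mu(1))-\varphi(\rho)\ge b^2/8.
\]
By \eqref{eq:Choice}, this is at least $c_1^24^j\omega(\delta)^2/8$.
\end{proof}

In conclusion, under the hypotheses of \cite{BF21}, neither a quadratic control cost nor differentiability of the value function brings the optimal synthesis within the Cauchy--Lipschitz framework of \cite{ContInc}, even on a small open set of measures. In dimensions one and two, we have only shown that the exponent at almost every time exceeds $1/3$ under \textbf{(S)}. We do not expect $15/44$ to be optimal, and the exact values remain open.

\end{document}
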